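# Argument Systems in $Log_A\mathbf{G}$: A Counterexample, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehab and Ismail translate an argument system into a single theory of the graded logic $Log_A\mathbf{G}$. Their main theorem states that the formulas supported by any argument structure are graded consequences of this theory at a prescribed level. We show that the theorem is false as stated: it fails whenever the monotonic part of the system is consistent and two argument structures support opposite formulas. We then change the translation and derive the intended result from one short induction. We assume finitely many non-monotonic rules, integer grades, and valuations that impose no accidental relations on grading propositions or fresh constants. If formulas are read classically, the theorem and its partial converse hold for the new translation whenever the argument structure is classically consistent with the monotonic part. If formulas are read as independent atoms, every argument structure is captured exactly.

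## 1 Introduction

A non-monotonic theory may admit several incompatible sets of beliefs. In the argument systems of Lin and Shoham [6], these are the sets of formulas supported by the different *argument structures*. Ehab and Ismail [3] proposed to represent all of them in one theory of $Log_A\mathbf{G}$, a logic whose consequences are computed level by level. They number the sets of non-monotonic rules and arrange for the $n$th set to be released at level $n$. Their main theorem [3, Theorem 4.1] says that everything supported by a structure using the $n$th set is a graded consequence at level $n$. A partial converse [3, Theorem 4.2] bounds these consequences by the classical consequences of the rules.

This paper looks for a simpler proof of that result. **The theorem cannot be proved as printed, because it is false.** Two opposing defaults refute it. We prove the following instead, for finitely many non-monotonic rules, a consistent monotonic part, integer grades, and *generic* valuations. Genericity makes precise an assumption that is tacit in [3].

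1. All levels of the published translation lie in one consistent set, so it never represents two conflicting structures (Proposition 4.1). It does work for logically independent rules, if grades are computed as in [3, Section 4] (Proposition 4.2).
2. A different translation, with the same levels and fusion operators, satisfies the conclusions of both theorems for every structure that is classically consistent with the monotonic part (Theorem 4.1). This condition is necessary.
3. If formulas are read as independent atoms, the new translation yields exactly the supported formulas of every structure, with no consistency condition (Theorem 4.2).

The simplification comes from grading one *selector* for each set of rules, and leaving the rules ungraded. Selectors exclude one another, so the newest displaces all earlier ones, and conflicts among rules need no analysis. No proof below relies on a result of [3].

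The assignment of one level to each set of rules is due to Ehab and Ismail. Switching defaults on by fresh atoms follows Poole's naming of defaults [7]. Delgrande and Schaub [2] pursue a related aim when they encode all extensions of a semi-monotonic default theory in a single extension. Proposition 4.1 uses the "free" formulas of Benferhat, Dubois and Prade [1], and Theorem 4.2 uses the least-model argument for Horn clauses [4]. We know of no earlier correction of [3]. Our remarks concern that text only.

Sections 2 and 3 recall $Log_A\mathbf{G}$ and argument systems. Section 4 contains the counterexample, the new translation and the proofs. Section 5 concludes.

## 2 $Log_A\mathbf{G}$

### 2.1 Syntax and Semantics

The terms of $Log_A\mathbf{G}$ denote propositions, grades or other individuals. A *valuation* interprets propositional terms in a non-degenerate Boolean algebra $\langle\mathcal P,+,\cdot,-,\bot,\top\rangle$. The connectives denote the Boolean operations, and $\supset$ is material implication. If $t$ denotes $p$, then $\mathbf G(t,k)$ denotes a proposition $\mathfrak g(p,k)$, read "$p$ has grade $k$".

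Any countable set of grades is allowed in [3]. We take the integers with their usual order, so the ultrafilter used there to compare grades is unique and can be omitted. The completeness, countability and boundedness requirements of [3] all hold when $\mathcal P$ is finite. Our proofs do not use them.

Once a valuation is fixed, we use the same symbol for a term and its denotation. For $X\subseteq\mathcal P$, the filter $F(X)$ consists of the propositions lying above some finite meet of members of $X$. We say that these *follow from* $X$, and that $X$ is *consistent* if $\bot\notin F(X)$. In a Lindenbaum algebra these are the classical notions.

### 2.2 Graded Consequence

A *grading proposition* is a value $\mathfrak g(p,k)$, and it *grades* $p$. A proposition is *graded in* $Q\subseteq\mathcal P$ if a member of $Q$ grades it. Let $E^1(Q)$ consist of $Q$ and the propositions graded in $Q$.

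A *chain* of $p$ of length $d\ge1$ is a sequence $q_1,\dots,q_d$ with $q_i=\mathfrak g(q_{i+1},k_i)$ and $q_{d+1}=p$. Its *weight* is $k_1+\dots+k_d$. We use the fusion operators of the main theorem of [3], namely $\otimes=sum$ and $\oplus=max$. Thus the *fused grade* of $p$ in $Q$ is the largest weight of a chain of $p$ lying in $Q$.

Fix a theory $\mathbb T$, and let the *top theory* $\mathcal T$ be the set of its denotations. The next definition uses Hansson's notion of a kernel [5].

**Definition 2.1.** A *kernel* of $Q$ is a minimal inconsistent subset $X\subseteq Q$. A proposition $p\in X$ *survives* $X$ if

1. $p$ is ungraded in $Q$; or
2. some $q\in X\setminus F(\mathcal T)$ is ungraded in $Q$; or
3. some $q\in X\setminus F(\mathcal T)$ is graded in $Q$ and has a lower fused grade than $p$.

The set $\kappa(Q)$ consists of the members of $Q$ that survive every kernel containing them.

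The definition in [3] also asks that a kernel remain inconsistent when embedded propositions are added. This is automatic for an inconsistent set. Our reading agrees with Examples 2.1 and 2.2 of [3].

**Definition 2.2.** The set $\varsigma(Q)$ of *supported* propositions is the least set containing $F(\mathcal T)$ and every $p\in Q$ that has a chain in $Q$ whose first member follows from supported propositions.

**Definition 2.3.** The *graded filters* are given by
$$\mathcal F^0=F(\mathcal T),\qquad Q_n=E^1(\mathcal F^{n-1}),\qquad \mathcal F^n=F\big(\varsigma(\kappa(Q_n))\big).$$
A term $\phi$ is a *graded consequence of $\mathbb T$ at level $n$*, under the given valuation, if $\phi\in\mathcal F^n$. We then write $\mathbb T\mathrel{|\!\simeq}_n\phi$.

In particular, $\mathcal F^n$ is generated by $F(\mathcal T)$ together with some graded members of $Q_n$ that survive.

There are two readings of which chains count towards a fused grade in $Q_n$:

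- **(A)** All chains in $Q_n$ count. This is the description in [3, Section 2].
- **(B)** Only those that start in $\mathcal T$ and have length at most $n$ count, with $\max\varnothing=-\infty$. This matches the grades computed in [3, Section 4].

All our results hold under both readings, except Proposition 4.2, which uses (B).

### 2.3 Generic Valuations

Call a term, and its denotation, *plain* if it is an ordinary propositional or first-order sentence about individuals. A *tower* is a term
$$\mathbf G(\cdots\mathbf G(\mathbf G(b,k_1),k_2)\cdots,k_d)$$
with a plain *core* $b$. Its subterms that begin with $\mathbf G$ are its *links*.

Each theory we translate into consists of plain terms and finitely many towers. We write $\Gamma$ for the set of all its links. The *depth* of a link or core is the length of its shortest chain starting in $\mathcal T$, or $0$ if it belongs to $\mathcal T$. The set of links of depth at most $n$ is $\Gamma_n$.

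A set $Z$ is *independent over* a subalgebra if $a\cdot(\pm z_1)\cdots(\pm z_k)\ne\bot$ for every nonzero $a$ in the subalgebra, all distinct $z_i\in Z$, and every choice of signs.

**Definition 2.4.** A valuation is *generic* for such a theory if

- **(G1)** the grading propositions are independent over the plain propositions; and
- **(G2)** each link equals $\mathfrak g(p,k)$ for only one pair $(p,k)$.

Some restriction on valuations is unavoidable. If $p$ denotes $\bot$ and $\mathfrak g$ is constantly $\top$, then $\{\mathbf G(p,1)\}$ is consistent, yet no consistent filter contains $p$. The proof of [3, Proposition 4.1] excludes such coincidences tacitly, by taking the only grading propositions to be those written in the theory.

Generic valuations exist over any interpretation of the plain terms. Adjoin one free generator for each link, identifying links whose cores have the same denotation and whose sequences of grades agree. Define $\mathfrak g$ accordingly, and send all remaining pairs to one further free generator. The new algebra is a finite power of the old one, so finiteness and completeness are preserved.

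**Observation 2.1.** *Under a generic valuation, let $X$ be a set of plain propositions and let $L\subseteq\Gamma$.*

1. *A plain proposition follows from $X\cup L$ only if it follows from $X$. In particular, $X\cup L$ is consistent if $X$ is.*
2. *If $X$ is consistent, the grading propositions in $F(X\cup L)$ are exactly the members of $L$.*
3. *No grading proposition is plain.*

*Proof.* If $p\in F(X\cup L)$, then $x\cdot l_1\cdots l_k\cdot(-p)=\bot$ for some finite meet $x$ of members of $X$ and distinct $l_i\in L$. If $p$ is plain, (G1) forces $x\cdot(-p)=\bot$. If $p$ is a grading proposition outside $L$, it forces $x=\bot$. This proves (1) and (2). A grading proposition $q$ is nonzero by (G1). If it were plain, (G1) would give $q\cdot(-q)\neq\bot$. ∎

## 3 Argument Systems

An argument system [6] has a set of well-formed formulas (wffs) closed under a symbol $\neg$, which obeys no logical laws. Its set $R$ of rules consists of *base facts* $A$, *monotonic rules* $A_1,\dots,A_m\to B$, and *non-monotonic rules* $A_1,\dots,A_m\Rightarrow B$, where $m\ge1$. We write $R_M$ and $R_{NM}$ for the sets of rules of the last two kinds.

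Arguments are finite trees. A base fact is a one-node argument. Given arguments whose roots are the premises of a rule, and in which its conclusion $B$ does not occur, we obtain a new argument by joining them under the root $B$. The new arcs are labelled by the rule.

**Definition 3.1.** An *argument structure* is a set $T$ of arguments that

1. contains all base facts;
2. is closed under taking subtrees;
3. is closed under forming arguments by monotonic rules; and
4. never contains both an argument with root $\phi$ and one with root $\neg\phi$.

The set of its roots, which are the formulas it *supports*, is $Wff(T)$. The set of non-monotonic rules labelling its arcs is $S(T)$. It is *complete with respect to* $\phi$ if it supports $\phi$ or $\neg\phi$.

**Observation 3.1.** *$Wff(T)$ contains the base facts and the conclusions of all rules in $S(T)$, and it is closed under $R_M$.*

*Proof.* By (2), every node of an argument in $T$ lies in $Wff(T)$. With (1), this gives the first two assertions. Now take arguments in $T$ for the premises of a monotonic rule. Either its conclusion is already one of their nodes, or (3) supplies an argument for it. ∎

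**Example 3.1.** Let $R_0$ consist of the base fact $true$ and the rules
$$r_1:\ true\Rightarrow p,\qquad r_2:\ true\Rightarrow\neg p.$$
There are three argument structures. They use the rule sets $\varnothing$, $\{r_1\}$ and $\{r_2\}$, and they support $\{true\}$, $\{true,p\}$ and $\{true,\neg p\}$, respectively.

## 4 Argument Systems in $Log_A\mathbf{G}$

Following [3], we read wffs as plain terms and put $\pi(\phi)=\phi$. For a rule $r$ of either kind, with premises $A_1,\dots,A_m$ and conclusion $B$, put
$$\pi(r)=(A_1\wedge\dots\wedge A_m)\supset B.$$
The *monotonic part* $\mathbb M$ consists of the base facts and $\pi(R_M)$.

As in [3], we assume throughout that $\mathbb M$ is consistent and that $R_{NM}$ is finite. An *indexing* $I$ lists the non-empty subsets of $R_{NM}$ as $S_1,\dots,S_N$, and we add $S_0=\varnothing$. Finally, let $chain(t,0)=t$ and $chain(t,d+1)=\mathbf G(chain(t,d),1)$.

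### 4.1 The Published Translation

**Definition 4.1** ([3, Definition 4.2])**.** The theory $\mathbb T^I_R$ consists of $\mathbb M$ and, for $1\le n\le N$, the towers

- $chain(\pi(r),n)$ for every $r\in R_{NM}$, and
- $chain(\neg\pi(r),n)$ for every $r\in R_{NM}\setminus S_n$.

The main theorem of [3] makes the following assertion.

> **Claim.** If $T$ is an argument structure with $S(T)=S_n$, then $\mathbb T^I_R\mathrel{|\!\simeq}_n\phi$ for every $\phi\in Wff(T)$.

**Example 4.1.** In the system $R_0$, the terms $\pi(r_1)$ and $\pi(r_2)$ denote $p$ and $-p$. Under any valuation, the top theory is therefore
$$\{\top\}\cup\{chain(p,d),\ chain(\neg p,d)\mid d=1,2,3\},$$
whatever the indexing. Apply the Claim once with $S_1=\{r_1\}$ and once with $S_1=\{r_2\}$. It puts both $p$ and $-p$ into the same filter $\mathcal F^1$. So the Claim is incompatible with the preservation of consistency stated in [3, Observation 2.2], however fused grades and kernels are read.

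The gap lies in [3, Observation 4.3]. The rules outside $S_n$ are also released at level $n$, with the same grade as those in $S_n$, and can eliminate them. The failure is general.

**Proposition 4.1.** *Under a valuation generic for $\mathbb T^I_R$, one consistent filter contains every $\mathcal F^n$. Hence the Claim fails, for every indexing, whenever one argument structure supports some $\phi$ and another supports $\neg\phi$.*

*Proof.* Let $A=\pi(R_{NM})$, and let $Z$ consist of the members of $A$ lying in no kernel of $F(\mathcal T)\cup A$. By Observation 2.1, $F(\mathcal T)$ is consistent. So is $F(\mathcal T)\cup Z$, since any kernel of it would contain a member of $Z$. By Observation 2.1 again,
$$H=F(\mathbb M\cup Z\cup\Gamma)$$
is consistent, and its only grading propositions are the links.

Clearly $\mathcal F^0\subseteq H$. Suppose that $\mathcal F^{n-1}\subseteq H$. By (G2), every graded member of $Q_n$ is then a link or has the form $\pm a$ with $a\in A$.

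The top theory contains $chain(a,d)$ for all $a\in A$ and $1\le d\le N$. So each $a\in A$ is a graded member of $Q_n$ with the largest fused grade that a core can have. This is $N$ under (A) and $\min(n,N)$ under (B). Consequently, a graded core $b\in Q_n$ survives no kernel $X$ with $b\in X\subseteq F(\mathcal T)\cup A\cup\{b\}$.

This eliminates every $a\in A\setminus Z$. It also eliminates every graded $-a\neq\top$, because $\{a,-a\}$ or $\{-a\}$ is a kernel. All graded survivors therefore lie in $H$, and $\mathcal F^n\subseteq H$. ∎

The system $R_0$ has a finite generic valuation, which meets all the requirements of [3]. The Claim thus also fails if graded consequence is taken to quantify over all valuations.

The published translation does behave as intended when its rules cannot interact.

**Proposition 4.2.** *Adopt reading (B) and a valuation generic for $\mathbb T^I_R$. Suppose that $\mathbb M\cup\{\pm\pi(r)\mid r\in R_{NM}\}$ is consistent for every choice of one sign per rule. Then $\mathcal F^n=F(\mathbb M\cup\pi(S_n)\cup\Gamma_n)$ for $0\le n\le N$, and the Claim holds.*

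*Proof.* The case $n=0$ is immediate. Assume the formula for $n-1$. By Observation 2.1 and (G2), the grading propositions in $Q_n$ are those of $\Gamma_n$, and the graded members of $Q_n$ are links or signed rules.

A kernel that eliminates anything has no ungraded member outside $F(\mathcal T)$. By the hypothesis and Observation 2.1(1), it must contain a pair $\{\pi(r),-\pi(r)\}$, and so equals that pair. Now $\pi(r)$ has fused grade $n$. If $r\notin S_n$, then $-\pi(r)$ lies in $Q_n$ with fused grade $n$, and both are eliminated. If $r\in S_n$, then $-\pi(r)$ is absent or has a lower fused grade, and only $\pi(r)$ survives.

Thus $\Gamma_n\cup\pi(S_n)$ survives, and no other graded proposition does. Each of its members lies in $\mathcal T$ or is supported by a chain in $\Gamma_n$ starting in $\mathcal T$. This proves the formula. The Claim follows by modus ponens along each argument. ∎

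### 4.2 A Translation by Selectors

Take fresh propositional constants $c_1,\dots,c_N$, and define the *selectors*
$$e_0=\neg c_1\wedge\dots\wedge\neg c_N,\qquad e_n=\neg c_1\wedge\dots\wedge\neg c_{n-1}\wedge c_n\quad(1\le n\le N).$$

**Definition 4.2.** The theory $\mathbb U^I_R$ consists of the plain part
$$\mathbb B=\mathbb M\cup\{e_n\supset\pi(r)\mid 1\le n\le N,\ r\in S_n\}$$
and the towers
$$chain\big(\mathbf G(e_n,-N),\,n-1\big)\qquad(1\le n\le N).$$

The $n$th tower releases $e_n$ at level $n$, with a higher fused grade than the earlier selectors. The innermost grade $-N$ makes every selector weaker than every graded link. A conflict therefore never cuts a tower that is needed later.

Let $\mathcal W$ be the subalgebra generated by the wffs. For $\mathbb U^I_R$, genericity includes the freshness of the new constants:

- **(G3)** $c_1,\dots,c_N$ denote distinct propositions that are independent over $\mathcal W$.

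This is arranged by adjoining $N$ free generators before those for the links. From now on, fix a generic valuation for $\mathbb U^I_R$. The selectors are pairwise disjoint, and each meets every nonzero member of $\mathcal W$.

**Observation 4.1.** *For $0\le n\le N$, a member of $\mathcal W$ follows from $\mathbb B\cup\{e_n\}$ if and only if it follows from $\mathbb M\cup\pi(S_n)$. In particular, $\mathbb B\cup\{e_0\}$ is consistent.*

*Proof.* By disjointness, $F(\mathbb B\cup\{e_n\})=F(\mathbb M\cup\pi(S_n)\cup\{e_n\})$. For $x,w\in\mathcal W$, (G3) shows that $x\cdot e_n\le w$ implies $x\le w$. ∎

Put $Y_n=\{e_n\}$ if $n\geq1$ and $\mathbb B\cup\{e_n\}$ is consistent, and put $Y_n=\varnothing$ otherwise. In either case, $\mathbb B\cup Y_n$ is consistent with $e_n$ or with $e_0$. The following proposition is the main step.

**Proposition 4.3.** *Under a generic valuation, the graded filters of $\mathbb U^I_R$ are*
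$$\mathcal F^n=F(\mathbb B\cup Y_n\cup\Gamma_n)\qquad(0\le n\le N).$$

*Proof.* The links and cores of the towers denote pairwise distinct propositions. Indeed, if two coincide, (G2) lets us strip one $\mathbf G$ from each until one becomes a selector. By Observation 2.1(3) the other does too, and distinct selectors are unequal. In particular, $e_k$ has depth $k$.

We use induction on $n$. The case $n=0$ holds because $\mathcal T=\mathbb B\cup\Gamma_0$. Assume the formula for $n-1$. Observation 2.1 and (G2) give
$$Q_n=\mathcal F^{n-1}\cup\Gamma_n\cup\{e_1,\dots,e_n\},$$
and the grading propositions in $Q_n$ are those of $\Gamma_n$. No later selector lies in $Q_n$, since $\mathbb B\cup Y_{n-1}$ is consistent with $e_{n-1}$ or $e_0$. So the graded members of $Q_n$ are

- the links of depth $d$ with $1\le d\le n$, which have fused grade $d>0$; and
- the selectors $e_k$ with $1\le k\le n$, which have fused grade $k-1-N<0$.

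Readings (A) and (B) agree here, because the heaviest chain always starts in $\mathcal T$ and has length at most $n$.

Let $K=F(\mathcal T)\cup\Gamma_n\cup Y_n$, which is consistent by Observation 2.1(1). It suffices to show that $\varsigma(\kappa(Q_n))=K$.

*Everything in $K$ is kept.* Every kernel has a member outside the consistent set $K$. That member is either ungraded, or a selector weaker than every graded member of $\Gamma_n\cup Y_n$. Hence all of $\Gamma_n\cup Y_n$ survives. Each of its members lies in $\mathcal T$ or has a chain in $\Gamma_n$ starting in $\mathcal T$, and so is supported. The set $F(\mathcal T)$ is supported by definition.

*Nothing else is kept.* A supported survivor outside $K$ must be graded, so it is some $e_k\notin Y_n$ with $1\le k\le n$. If $k<n$, it does not survive the kernel $\{e_k,e_n\}$. If $k=n$, then $-e_n\in F(\mathcal T)$, and it does not survive the kernel $\{e_n,-e_n\}$. ∎

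**Example 4.2.** For $R_0$, take $S_1=\{r_1\}$, $S_2=\{r_2\}$ and $S_3=\{r_1,r_2\}$. Then $\mathbb B$ is equivalent to $\{e_1\supset p,\ e_2\supset\neg p,\ \neg e_3\}$. If $p$ denotes neither $\bot$ nor $\top$, the levels are as follows.

| Level | Selector kept | Literal in $p$ obtained |
|---|---|---|
| 0 | none | none |
| 1 | $e_1$ | $p$ |
| 2 | $e_2$ | $\neg p$ |
| 3 | none | none |

Levels 0, 1 and 2 give the three structures of Example 3.1.

We can now prove the corrected main theorem together with its converse.

**Theorem 4.1.** *Let $R_{NM}$ be finite, and fix a valuation generic for $\mathbb U^I_R$. Let $T$ be an argument structure with $S(T)\subseteq S_n$, and suppose that $\mathbb M\cup\pi(S_n)$ is consistent. Then:*

1. *$\mathbb U^I_R\mathrel{|\!\simeq}_n\phi$ for every $\phi\in Wff(T)$.*
2. *For every Boolean combination $\psi$ of wffs, $\mathbb U^I_R\mathrel{|\!\simeq}_n\psi$ if and only if $\psi$ follows from $\mathbb M\cup\pi(S_n)$.*

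*Proof.* By Proposition 4.3 and Observation 2.1(1), the plain members of $\mathcal F^n$ are those of $F(\mathbb B\cup Y_n)$. If $n\ge1$, Observation 4.1 gives first $Y_n=\{e_n\}$ and then (2). If $n=0$, it gives (2) because $\mathbb M\subseteq\mathbb B\subseteq\mathbb B\cup\{e_0\}$.

The leaves of an argument in $T$ lie in $\mathbb M$, and its rules translate into $\mathbb M\cup\pi(S_n)$. Its root follows from this set by repeated modus ponens, so (2) implies (1). ∎

Take $S_n=S(T)$. Part (1) is then the conclusion of [3, Theorem 4.1]. Part (2) strengthens the conclusion of [3, Theorem 4.2] to an equivalence, since the maximal consistent subset of $R_M$ used there is now all of $R_M$.

For $S_n=S(T)$, the consistency hypothesis is also necessary. By Observation 3.1, any consistent filter containing $\mathbb M\cup Wff(T)$ contains $\mathbb M\cup\pi(S(T))$. The hypothesis is treated as automatic in [3, Observation 4.1], but it can fail. The rules
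$$true,\qquad p\to q,\qquad \neg p\to q,\qquad true\Rightarrow\neg q$$
have a structure supporting $\{true,\neg q\}$, while $\mathbb M$ classically entails $q$.

This obstacle arises because $\pi$ gives the connectives a meaning that they lack in argument systems. To remove it, replace each wff $\phi$ occurring in $R$ by its own propositional constant $\hat\phi$, and call the resulting set of rules $\hat R$. For all other wffs put $\hat\phi=\neg true$.

**Theorem 4.2.** *Let $R$ be any set of rules with $R_{NM}$ finite. Fix a valuation generic for $\mathbb U^I_{\hat R}$ in which the constants $\hat\phi$ freely generate $\mathcal W$. Then, for every argument structure $T$ of $R$ with $S(T)=S_n$ and every wff $\phi$,*
$$\phi\in Wff(T)\quad\Longleftrightarrow\quad\mathbb U^I_{\hat R}\mathrel{|\!\simeq}_n\hat\phi .$$

*Proof.* Let $D$ be the set $\mathbb M\cup\pi(S_n)$ formed for $\hat R$. Consider the truth assignment that makes $\hat\phi$ true exactly when $\phi\in Wff(T)$. By Observation 3.1 it satisfies $D$. Hence $D$ is consistent and entails no $\hat\phi$ with $\phi\notin Wff(T)$. By modus ponens it entails every $\hat\phi$ with $\phi\in Wff(T)$. Now apply Theorem 4.1(2) to $\hat R$. ∎

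**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, $T$ is complete with respect to $\phi$ if and only if $\hat\phi$ or $\widehat{\neg\phi}$ is a graded consequence of $\mathbb U^I_{\hat R}$ at level $n$.*

## 5 Conclusion

The published translation of argument systems into $Log_A\mathbf{G}$ cannot represent two conflicting argument structures, so its main theorem needs correction. Grading mutually exclusive selectors repairs the translation and reduces its analysis to one induction. Under generic valuations with integer grades, the new theory recovers every argument structure exactly when formulas are read as independent atoms. When they are read classically, it gives both conclusions of [3] for every structure consistent with the monotonic part. Like the original, the translation has exponential size and requires finitely many non-monotonic rules. Any application to other formalisms through the encodings of [6] inherits these restrictions.

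## References

[1] S. Benferhat, D. Dubois and H. Prade (1993): *Argumentative inference in uncertain and inconsistent knowledge bases*. Proceedings of UAI 1993.

[2] J. P. Delgrande and T. Schaub (2002): *Reasoning credulously and skeptically within a single extension*. Journal of Applied Non-Classical Logics 12.

[3] N. Ehab and H. O. Ismail (2019): *A unified algebraic framework for non-monotonicity*. Proceedings of TARK 2019, EPTCS. arXiv:1907.09103.

[4] M. H. van Emden and R. A. Kowalski (1976): *The semantics of predicate logic as a programming language*. Journal of the ACM 23.

[5] S. O. Hansson (1994): *Kernel contraction*. Journal of Symbolic Logic 59.

[6] F. Lin and Y. Shoham (1989): *Argument systems: a uniform basis for nonmonotonic reasoning*. Proceedings of KR 1989.

[7] D. Poole (1988): *A logical framework for default reasoning*. Artificial Intelligence 36.
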